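# A limited-memory regularized SQP method of nearly optimal order for degenerate equality-constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** The factorization-free method of Arreckx and Orban converges superlinearly without a constraint qualification if its Hessian approximations are assumed to be bounded, uniformly positive definite on a nullspace, and accurate in the sense of Dennis and Moré. We give a positive-definite limited-memory update and an acceptance test that make those assumptions unnecessary. Suppose that second derivatives are locally Lipschitz, that the inner iterations succeed, and that the iterates accumulate at a point satisfying the second-order sufficient condition. Suppose also that the memory holds at least $p$ pairs, where $p$ is the dimension of the nullspace of the constraint Jacobian at that point. Then the whole sequence converges, using inexact linear solves and, eventually, one evaluation of first derivatives per iteration. The guaranteed R-order depends only on $p$ and a solver tolerance, and is $1+(1+o(1))\log p/p$ as $p\to\infty$. With three correction solves per iteration, the distance to the solution set converges Q-superlinearly and, at our tightest tolerance, the R-order is at least the root $t>1$ of $t^p(t-1)=1$. For $p\ge2$, no deterministic first-order method can guarantee an order above the root of $t^{p-1}(t-1)=1$.

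**Keywords:** Stabilized SQP, degenerate constraints, limited-memory secant update, order of convergence, factorization-free method

## 1 Introduction

This paper concerns the problem
$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)\quad\text{subject to}\ c(x)=0,\tag{1}$$
where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are twice continuously differentiable. Only the gradient $g$ of $f$ and products with the Jacobian $J$ of $c$ and its transpose are available as derivative information. The Jacobian may be rank deficient at a solution.

For this setting, Arreckx and Orban [1] combine stabilized sequential quadratic programming (SQP) steps with augmented Lagrangian inner iterations. Their main local result [1, Theorem 7] gives Q-superlinear convergence to the solution set with a rate $1+\beta$. It assumes that the whole sequence converges, and that the Hessian approximations $H_k$ are bounded and uniformly positive definite on $\operatorname{Null}(J(x^*))$. It also assumes that
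$$\|(H_k-\nabla^2_{xx}L(x^*,y^*))\Delta x\|=O(\|\Delta x\|^{1+\beta}),\tag{2}$$
where $L$ is the Lagrangian. These properties are not established for their limited-memory matrices, and they doubt that any quasi-Newton update satisfies (2). Their theorem therefore leaves open what order can be guaranteed with first derivatives alone.

We show that the answer is governed by the number of degrees of freedom
$$p:=\dim\operatorname{Null}(J(x^*)).$$
We keep the linear system of [1] and change the update and the acceptance test. We assume locally Lipschitz second derivatives, successful inner iterations, an accumulation point satisfying the second-order sufficient condition, and a memory of at least $p$ pairs. No constraint qualification and no property of $H_k$ is assumed.

Let $\tau(q,\gamma)$ denote the root $t>1$ of $t^q(t-1)=\gamma$, and let $\beta\in(0,1]$ be the exponent in the tolerance of the linear solver. We prove the following bounds on the R-order per evaluation of first derivatives.

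| Method | R-order | $p=10$, $\beta=1$ |
|---|---|---|
| Basic variant, one solve per iteration | at least $\tau(p+1,\beta/2)$ | 1.130 |
| Corrected variant, four solves per iteration | at least $\tau(p,\beta)$ | 1.184 |
| Any deterministic first-order method, worst case, $p\ge2$ | at most $\tau(p-1,1)$ | 1.198 |

For fixed $\beta$, all three are $1+(1+o(1))\log p/p$ as $p\to\infty$. The distance to the solution set converges Q-superlinearly in the corrected variant and two-step Q-superlinearly in the basic one.

### Related Work

Stabilized SQP is due to Wright [22]. With exact second derivatives, local quadratic convergence holds near any noncritical multiplier [11], and primal rates are studied in [23]. Globalizations appear in [8, 12]. The extension of [1] to constrained least squares in [19] also derives its rate from a Dennis–Moré assumption.

The closest quasi-Newton result without a constraint qualification is that of Fernández [5]. He proves local superlinear convergence of stabilized SQP with least-change updates under the second-order sufficient condition. His matrices are full, and no order above one is obtained. Reduced-Hessian methods [18] work with $p\times p$ matrices, but need a full-rank Jacobian and a nullspace basis. Non-asymptotic superlinear rates for BFGS with linear constraints are given in [14]. Even without constraints, the Q-order of BFGS can equal one [16].

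The number $\tau(n,1)$ is the classical order of Wolfe's secant method [21] for $n$ equations, under the assumption that consecutive steps remain uniformly linearly independent [20, Chapter 11]. Jankowska [13] studies its optimality under conditions on the position of the points. Safeguarded and finite-difference variants [4, 9] secure independence through auxiliary evaluations. We neither assume nor enforce independence. To our knowledge, attaining this order in that way is new even when $m=0$.

Several ingredients are borrowed. Weighted least-squares fitting of past secant equations appears in [3]. Our fitting criterion is a weighted and regularized form of one used by Li [15] to learn preconditioners. We compress the memory by the standard truncated singular value decomposition; a different aggregation of pairs is developed in [2]. The constraint corrections are second-order corrections in the sense of [6]. The telescoping determinant in Lemma 6 is a familiar device in recursive least squares [10], and Section 6 uses a resisting oracle [17].

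### Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|u\|_A^2:=u^TAu$. Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$, and $\succeq$ is the semidefinite order. A sequence of errors has *R-order at least* $\tau$ if, for some $\sigma>0$, its $k$-th term is at most $\exp(-\sigma\tau^k)$ for all large $k$.

Section 2 introduces the linear systems and the update, and Section 3 states the algorithm. Sections 4 and 5 treat global and local convergence. Section 6 bounds the order attainable by any first-order method. Implementation is addressed in Section 7, and limitations in Section 8.

## 2 Regularized SQP steps and a limited-memory approximation

Let $w=(x,y)$, $L(w):=f(x)-c(x)^Ty$ and $F(w):=(\nabla_xL(w),c(x))$. Every linear system in this paper has the form
$$\begin{bmatrix}H&J^T\\J&-\delta I\end{bmatrix}\begin{bmatrix}u\\-\xi\end{bmatrix}=\begin{bmatrix}a\\b\end{bmatrix},\tag{3}$$
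with $H$ positive definite and $\delta>0$. The matrix is quasi-definite, hence nonsingular whatever the rank of $J$. The stabilized SQP step corresponds to $(a,b)=-F(w)$.

**Termination Test 1** *Fix $\mu>0$ and $\beta\in(0,1]$. We accept $(u,\xi)$ as a solution of (3) if the residuals $r_1:=Hu-J^T\xi-a$ and $r_2:=Ju+\delta\xi-b$ satisfy*
$$\|(r_1,r_2)\|\le\mu\delta^\beta\|(a,b)\|.$$

The memory consists of two matrices $S,T\in\mathbb R^{n\times\ell}$, which summarize scaled steps and gradient differences. Put $A:=I+SS^T$. The Hessian approximation is the positive definite solution of
$$HAH=I+TT^T,\tag{4}$$
namely $H=A^{-1/2}\big(A^{1/2}(I+TT^T)A^{1/2}\big)^{1/2}A^{-1/2}$. It exists for all $S$ and $T$, so no curvature condition or damping is needed.

The next lemma compares $H$ with any positive definite matrix that fits the data well.

**Lemma 1** *For a symmetric positive definite $M$, define*
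$$\Psi(M):=\|M^{-1/2}(M-I)\|_F^2+\|M^{-1/2}(MS-T)\|_F^2.$$
*For every such $M$, the eigenvalues of $H$ lie between $(2+\Psi(M))^{-1}$ and $2+\Psi(M)$, and*
$$\|(H-M)s\|\le\big(\|M\|\Psi(M)\big)^{1/2}\|s\|_{A^{-1}}\qquad(s\in\mathbb R^n).$$

**Proof.** Expanding the norms and using (4) gives
$$\Psi(M)=\operatorname{tr}(MA)+\operatorname{tr}(M^{-1}HAH)-2n-2\operatorname{tr}(S^TT).$$
Hence
$$\Psi(M)-\Psi(H)=\operatorname{tr}(MA)+\operatorname{tr}(M^{-1}HAH)-2\operatorname{tr}(HA)=\|M^{-1/2}(M-H)A^{1/2}\|_F^2.$$
Since $\Psi(H)\ge0$, we obtain $\|(M-H)A^{1/2}\|^2\le\|M\|\Psi(M)$, which gives the second claim. The first follows from $\sum_i(\lambda_i(H)+\lambda_i(H)^{-1}-2)\le\Psi(H)\le\Psi(M)$, in which every summand is nonnegative. □

To *insert* a pair $(z,z')$ into the memory, form $\hat S:=[S\ \ z]$ and $\hat T:=[T\ \ z']$. Let the columns of $V\in\mathbb R^{(\ell+1)\times\ell}$ be orthonormal eigenvectors of $\hat S^T\hat S$ for its $\ell$ largest eigenvalues, and set
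$$S_+:=\hat SV,\qquad T_+:=\hat TV,\qquad A_+:=I+S_+S_+^T.\tag{5}$$

**Lemma 2** *The update (5) has the following properties.*

1. *For all $n\times n$ matrices $X$ and $Y$, $\ \|XS_++YT_+\|_F^2\le\|XS+YT\|_F^2+\|Xz+Yz'\|^2$.*
2. *For all $i$, $\ \lambda_i(A_+)\ge\lambda_i(A)$.*
3. *If $Q$ is an orthogonal projector with $\operatorname{rank}(I-Q)\le\ell$, then $A_+\succeq A+zz^T-(\|QS\|_F^2+\|Qz\|^2)I$.*

**Proof.** Part 1 holds because multiplication by $V$ does not increase the Frobenius norm.

The matrix $S_+S_+^T$ retains the $\ell$ largest eigenvalues of $\hat S\hat S^T\succeq SS^T$, and $SS^T$ has rank at most $\ell$. This gives Part 2.

If $v$ is the discarded unit eigenvector, then $A_+=A+zz^T-(\hat Sv)(\hat Sv)^T$, and $v$ minimizes $\|\hat Sv\|$ on the unit sphere. The matrix $(I-Q)\hat S$ has $\ell+1$ columns and rank at most $\ell$, so it annihilates some unit vector $v'$. Therefore $\|\hat Sv\|\le\|\hat Sv'\|=\|Q\hat Sv'\|\le\|Q\hat S\|_F$, which gives Part 3. □

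## 3 Main algorithm

Algorithm 1 follows the pattern of [1, Algorithm 1]: a full step is tried first, and inner iterations serve as a fallback. We write $c_k:=c(x_k)$, $J_k:=J(x_k)$ and $A_k:=I+S_kS_k^T$. All systems at iteration $k$ use $\delta=\delta_k$ and are solved according to Termination Test 1.

**Algorithm 1** Outer iteration

1. Choose $w_1$, an integer $\ell\ge1$, $\theta\in(0,1)$ and $\epsilon_0\ge\|F(w_1)\|$. Set $S_1=T_1=0$ and $k=1$.
2. Set $\delta_k:=\|F(w_k)\|$ and stop if $\delta_k=0$. Set $\epsilon_k:=\min\{\theta\epsilon_{k-1},\,k\delta_k\}$.
3. Obtain $H_k$ from $(S_k,T_k)$ by (4). Solve (3) with $H=H_k$, $J=J_k$ and $(a,b)=-F(w_k)$, and call the result $(\Delta x,\Delta y)$. In the *basic variant*, set $w_k^+:=(x_k+\Delta x,\,y_k+\Delta y)$. In the *corrected variant*, obtain $w_k^+$ from Algorithm 2. Put $s_k:=x_k^+-x_k$.
4. *Accept* the step if
$$\max\big\{\|F(w_k^+)\|,\ \|s_k\|,\ \|y_k^+-y_k\|^{1/\beta}\big\}\le\epsilon_k.\tag{6}$$
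In that case set $w_{k+1}:=w_k^+$ and
$$t_k:=\nabla_xL(x_{k+1},y_{k+1})-\nabla_xL(x_k,y_{k+1}),\qquad\eta_k:=k\big(\epsilon_k^{1+\beta}+\|c_{k+1}-c_k\|\big).$$
Put $z_k:=s_k/\eta_k$, and insert $(z_k,\,t_k/\eta_k)$ to obtain $(S_{k+1},T_{k+1})$.
5. If (6) fails, *reject* the step. Use inner iterations to find $w_{k+1}$ with $\|F(w_{k+1})\|\le\theta\epsilon_k/(k+1)$, and set $S_{k+1}=T_{k+1}=0$.
6. Increase $k$ by one and go to Step 2.

**Algorithm 2** Corrections

1. Set $x^{(0)}:=x_k+\Delta x$. For $i=0,1$, solve (3) with $H=I$, $J=J_k$ and $(a,b)=(0,-c(x^{(i)}))$, and set $x^{(i+1)}:=x^{(i)}+u$.
2. Set $x_k^+:=x^{(2)}$. Solve (3) with $H=I$, $J=J(x_k^+)$ and $(a,b)=(-\nabla_xL(x_k^+,y_k+\Delta y),0)$, and set $y_k^+:=y_k+\Delta y+\xi$.

In both variants, an accepted iteration evaluates derivatives at the single new point $x_k^+$. The corrected variant evaluates $c$ at two more points. The number $\eta_k$ is meant to exceed the error in the $k$-th secant equation, so that more reliable pairs receive more weight. The factors $k$ eventually dominate the unknown constants of the problem.

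## 4 Global convergence

As in [1, Theorem 4], we take the success of the inner iterations as a hypothesis.

**Assumption 4.1** *Step 5 of Algorithm 1 succeeds whenever it is reached.*

Any procedure may be used in that step. One choice is the augmented Lagrangian method of [1, Algorithm 2], with its stopping tolerances adjusted. Its termination, and its possible failure near infeasible stationary points, are examined in [1, Section 4.1].

From now on, we suppose that Algorithm 1 does not stop at an exact solution. A *run* is a maximal interval of iteration indices in which every step, except possibly the last, is accepted. The memory is empty at the start of each run.

**Theorem 1** *Under Assumption 4.1, for all $k$,*
$$\delta_k\le\epsilon_{k-1}\le\theta^{k-1}\epsilon_0,\qquad\theta\delta_k\le\epsilon_k\le k\delta_k.\tag{7}$$
*In particular, $F(w_k)\to0$. Moreover, there is a constant $C$ such that*
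$$\|w_k-w_j\|\le C\epsilon_j^\beta\quad\text{whenever $j\le k$ belong to the same run.}\tag{8}$$

**Proof.** Steps 4 and 5 both ensure $\delta_{k+1}\le\epsilon_k$, and (7) follows from Step 2. By (6), $\|w_k-w_j\|\le\sum_{i=j}^{k-1}(\epsilon_i+\epsilon_i^\beta)$. Since $\epsilon_i\le\theta^{i-j}\epsilon_j$ and $\epsilon_j\le\epsilon_0$, this gives (8). □

## 5 Local convergence

Assumption 4.1 and the following three assumptions are in force throughout this section.

**Assumption 5.1** *The second derivatives of $f$ and $c$ are locally Lipschitz.*

**Assumption 5.2** *The sequence $\{w_k\}$ has an accumulation point $w^*=(x^*,y^*)$ at which $\nabla^2_{xx}L(w^*)$ is positive definite on $\operatorname{Null}(J(x^*))$.*

**Assumption 5.3** *The memory size satisfies $\ell\ge p$.*

Theorem 1 gives $F(w^*)=0$. Let $\mathcal S:=\{(x^*,y)\mid F(x^*,y)=0\}$ and $J_*:=J(x^*)$. Let $P$ be the orthogonal projector onto $\operatorname{Null}(J_*)$, let $Q:=I-P$, and let $\Pi$ be the orthogonal projector onto $\operatorname{Range}(J_*)$. We repeatedly use
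$$\|Qs\|=O(\|J_*s\|),\qquad PJ_*^T=0,\qquad(I-\Pi)c(x)=O(\|x-x^*\|^2).\tag{9}$$

The only external result needed is the error bound of [11]. If $F(w^*)=0$ and the second-order condition in Assumption 5.2 holds, then
$$\operatorname{dist}(w,\mathcal S)=\Theta(\|F(w)\|)\quad\text{for $w$ near $w^*$.}\tag{10}$$

Fix $\rho$ so large that $\nabla^2_{xx}L(w^*)+\rho Q$ is positive definite. Then fix a closed ball $\mathcal U$ about $w^*$ on which (10) holds and $\nabla^2_{xx}L(w)+\rho Q$ remains positive definite. We write
$$W_k:=\nabla^2_{xx}L(w_k),\qquad M_k:=W_k+\rho Q.$$
The algorithm uses none of these objects. The constants below may depend on the problem, the parameters and the generated sequence, but never on iteration indices.

### 5.1 Estimates for one iteration

We first show that the acceptance test keeps the memory consistent with $M_k$.

**Lemma 3** *There are a constant $B$ and an index set $\mathcal K$ with the following properties.*

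1. *If finitely many steps are rejected, then $w_k\to w^*$ and $\mathcal K$ consists of all indices from some point on. Otherwise, $\mathcal K$ is a union of infinitely many runs.*
2. *For $k\in\mathcal K$, we have $w_k\in\mathcal U$ and $\|T_k-M_kS_k\|_F\le B$.*
3. *If $k\in\mathcal K$ and step $k$ is accepted, then*
$$A_{k+1}\succeq A_k+z_kz_k^T-B^2I.\tag{11}$$

**Proof.** Let $j<k$ belong to the same run, with $w_j,\dots,w_k\in\mathcal U$. We have $\|s_j\|\le\epsilon_j$ and
$$t_j=\int_0^1\nabla^2_{xx}L(x_j+\alpha s_j,y_{j+1})\,s_j\,d\alpha.$$
By (8) and Assumption 5.1, $t_j-W_ks_j=O(\epsilon_j^{1+\beta})$. By (7) and (10), $x_j-x^*=O(\epsilon_j)$, so $J_*s_j=c_{j+1}-c_j+O(\epsilon_j^2)$. With (9), this yields a constant $C_0$ such that
$$\|t_j-M_ks_j\|+\|Qs_j\|\le C_0\eta_j/j.\tag{12}$$
If the run starts at index $i$, Part 1 of Lemma 2 gives
$$\|T_k-M_kS_k\|_F^2\le\sum_{j=i}^{k-1}\frac{\|t_j-M_ks_j\|^2}{\eta_j^2},\qquad\|QS_k\|_F^2\le\sum_{j=i}^{k-1}\frac{\|Qs_j\|^2}{\eta_j^2}.\tag{13}$$

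Suppose that infinitely many steps are rejected. By (8), the diameter of the set of iterates in a run tends to zero. Since $w^*$ is an accumulation point, infinitely many runs have all their iterates in $\mathcal U$. Let $\mathcal K$ be their union. For $k\in\mathcal K$, both sums in (13) are at most $C_0^2\sum_jj^{-2}$.

Suppose instead that the last run is infinite. Then $\{w_k\}$ is Cauchy by (8), so it converges to $w^*$. Let $\mathcal K$ be a tail of that run on which $w_k\in\mathcal U$. The finitely many terms of (13) with $j\notin\mathcal K$ are bounded uniformly in $k\in\mathcal K$, because $M_k$ is bounded. The remaining terms are controlled by (12).

In both cases, $\|QS_k\|_F^2+\|Qz_k\|^2$ is bounded over the accepted $k\in\mathcal K$. Assumption 5.3 and Part 3 of Lemma 2 give (11). □

Applying Lemma 1 with $M=M_k$ gives the following corollary. Its first assertion supplies, on $\mathcal K$, what is postulated in [1, Assumptions 5.4 and 5.5].

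**Corollary 1** *The matrices $H_k$, $k\in\mathcal K$, are uniformly bounded and uniformly positive definite. There is a constant $C$ such that*
$$\|(H_k-M_k)s\|\le C\|s\|_{A_k^{-1}}\qquad(k\in\mathcal K,\ s\in\mathbb R^n).\tag{14}$$

The next lemma is a version of the standard stability estimate for stabilized SQP [22].

**Lemma 4** *Let $H$ range over a compact set of positive definite matrices, let $J-J_*=O(\delta)$, and let $\delta$ be sufficiently small. If $(u,\xi)$ passes Termination Test 1 and $\vartheta:=\|(a,b)\|$, then*
$$\|u\|+\|\Pi\xi\|=O(\vartheta),\qquad\delta\|(I-\Pi)\xi\|\le\|(I-\Pi)b\|+O(\delta^\beta\vartheta).$$

**Proof.** Put $N:=\|u\|+\|\Pi\xi\|$. Since $(I-\Pi)J_*=0$, the second block equation gives
$$\delta(I-\Pi)\xi=(I-\Pi)(b+r_2)+O(\delta\|u\|).\tag{15}$$
Thus $\delta\|\xi\|=O(\vartheta+\delta N)$. Replacing $J$ by $J_*$ in both block equations then shows that
$$(Hu-J_*^T\Pi\xi,\ J_*u)=O(\vartheta+\delta N).$$
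The map $(u,\zeta)\mapsto(Hu-J_*^T\zeta,J_*u)$ is injective on $\mathbb R^n\times\operatorname{Range}(J_*)$. Indeed, an element of its kernel has $u^THu=0$, hence $u=0$ and $J_*^T\zeta=0$, hence $\zeta=0$. By compactness, the map is bounded below uniformly in $H$. Therefore $N=O(\vartheta+\delta N)$, and $N=O(\vartheta)$ for small $\delta$. The second estimate now follows from (15). □

Define
$$\nu_k:=\|c_k\|+\delta_k^{1+\beta}.$$

**Lemma 5** *For large $k\in\mathcal K$, both variants satisfy*
$$s_k=O(\delta_k),\quad y_k^+-y_k=O(\delta_k^\beta),\quad c(x_k^+)=O(\delta_k^{1+\beta}),\quad Qs_k=O(\nu_k),\tag{16}$$
$$P\big(H_ks_k+\nabla_xL(w_k)\big)=O(\delta_k^{1+\beta}).\tag{17}$$
*In the basic variant, $\nabla_xL(w_k^+)=(W_k-H_k)s_k+O(\delta_k^{1+\beta})$. In the corrected variant,*
$$\nabla_xL(w_k^+)=P(M_k-H_k)s_k+O(\delta_k^{1+\beta}),\tag{18}$$
$$c(x_k^+)=O\Big(\big(\|x_k^+-x^*\|+\delta_k^{1+\beta}\big)^{1+\beta}\Big).\tag{19}$$

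**Proof.** Write $\delta=\delta_k$. By (9) and (10), $J_k-J_*=O(\delta)$ and $(I-\Pi)c_k=O(\delta^2)$. Corollary 1 and Lemma 4 give $\Delta x=O(\delta)$ and $\Delta y=O(\delta^\beta)$. Hence
$$c(x_k+\Delta x)=r_2-\delta\Delta y+O(\delta^2)=O(\delta^{1+\beta}).$$

Consider Step 1 of Algorithm 2. By Lemma 4, each solve has $\|u\|+\|\Pi\xi\|=O(\|c(x^{(i)})\|)$. Both corrections, and all three vectors $c(x^{(i)})$, are therefore $O(\delta^{1+\beta})$. Moreover,
$$\Pi c(x^{(i+1)})=\Pi r_2-\delta\Pi\xi+O(\delta\|u\|)=O(\delta^\beta\|c(x^{(i)})\|).$$
With $\zeta:=\|x_k^+-x^*\|+\delta^{1+\beta}$, each $x^{(i)}$ is within $O(\zeta)$ of $x^*$. By (9),
$$\|c(x^{(i+1)})\|=O\big(\delta^\beta\|c(x^{(i)})\|+\zeta^2\big).$$
Two applications give $c(x_k^+)=O(\delta^{1+3\beta}+\zeta^2)$. Since $1+3\beta\ge(1+\beta)^2$, this proves (19).

In both variants, we now have $s_k=\Delta x+O(\delta^{1+\beta})$ and $c(x_k^+)=O(\delta^{1+\beta})$. Also $J_*s_k=c(x_k^+)-c_k+O(\delta^2)=O(\nu_k)$, so $Qs_k=O(\nu_k)$. The first block equation of the main solve becomes
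$$H_ks_k-J_k^T\Delta y+\nabla_xL(w_k)=O(\delta^{1+\beta}).$$
Multiplying by $P$ and using $PJ_k^T=O(\delta)$ gives (17). Combining the same equation with a Taylor expansion gives
$$\nabla_xL(x_k^+,y_k+\Delta y)=(W_k-H_k)s_k+O(\delta^{1+\beta}).\tag{20}$$
This completes the proof for the basic variant.

In Step 2 of Algorithm 2, we have $a=O(\delta)$, $b=0$ and $J(x_k^+)-J_*=O(\delta)$. Lemma 4 gives $u=O(\delta)$ and $\xi=O(\delta^\beta)$, which completes (16). The second block equation yields $J_*u=O(\delta^{1+\beta})$, so $Qu=O(\delta^{1+\beta})$. The first, multiplied by $P$, yields $Pu=Pa+O(\delta^{1+\beta})$. Therefore
$$\nabla_xL(w_k^+)=r_1-u=-Pa+O(\delta^{1+\beta}).$$
Now (18) follows from (20) and $PW_k=PM_k$. □

In particular, the left-hand side of (6) is $O(\delta_k)$ for large $k\in\mathcal K$. If such a step is accepted, then Lemma 5, (7) and (14) give
$$\delta_{k+1}=O(\delta_k),\qquad\nu_{k+1}=O(\delta_k^{1+\beta}),\qquad\eta_k=O(k^3\nu_k),\tag{21}$$
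$$\delta_{k+1}=O\big(\|s_k\|_{A_k^{-1}}+\nu_k\big).\tag{22}$$

### 5.2 A determinant inequality

By (22), a step that makes little progress either starts with a relatively large constraint violation or points in a direction that the memory represents poorly. In the second case, the new pair greatly increases a determinant. That determinant cannot grow freely, because the steps lie close to a subspace of dimension $p$.

**Lemma 6** *There is a constant $C$ with the following property. Let $i\le k$, with $i$ sufficiently large, and suppose that $i,\dots,k\in\mathcal K$ and that these steps are all accepted. For any numbers $\bar\nu_j\ge\nu_j$,*
$$\prod_{j=i}^k\frac{\max\{\delta_{j+1},\bar\nu_j\}}{\bar\nu_j}\le(Ck^4)^{k-i+1}\max_{\substack{\mathcal I\subseteq\{i,\dots,k\}\\|\mathcal I|\le p}}\ \prod_{j\in\mathcal I}\frac{\delta_j}{\bar\nu_j}.\tag{23}$$

**Proof.** Define $G_i:=I$ and $G_{j+1}:=G_j+s_js_j^T/\bar\nu_j^2$. Summing (11) and using $A_i\succeq I$ and $A_j\succeq I$, we find
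$$(1+B^2k)A_j\succeq I+\sum_{h=i}^{j-1}z_hz_h^T\qquad(i\le j\le k).$$
Since $\eta_h=O(k^3\bar\nu_h)$, it follows that $G_j\preceq C_1k^7A_j$ for a constant $C_1$. By (22) and the formula for the determinant of a rank-one update,
$$\frac{\max\{\delta_{j+1},\bar\nu_j\}}{\bar\nu_j}\le C_2k^4\left(1+\frac{s_j^TG_j^{-1}s_j}{\bar\nu_j^2}\right)^{1/2}=C_2k^4\left(\frac{\det G_{j+1}}{\det G_j}\right)^{1/2}.$$
With $N:=k-i+1$, the left-hand side of (23) is thus at most $(C_2k^4)^N(\det G_{k+1})^{1/2}$.

Let $Z$ have the $N$ columns $s_j/\bar\nu_j$. Then
$$G_{k+1}=I+ZZ^T\preceq I+2PZZ^TP+2QZZ^TQ.$$
The last matrix is block diagonal with respect to the ranges of $P$ and $Q$, so
$$\det G_{k+1}\le\det(I+2Z^TPZ)\,\det(I+2Z^TQZ).$$
By (16), the columns of $QZ$ are bounded. The second factor is therefore at most $\exp(2\|QZ\|_F^2)\le C_3^N$.

The first factor is the sum of the $2^N$ principal minors of $2Z^TPZ$, the empty minor being one. Minors of order greater than $p$ vanish. By Hadamard's inequality, the minor indexed by $\mathcal I$ is at most $\prod_{j\in\mathcal I}2\|s_j\|^2/\bar\nu_j^2$. Since $s_j=O(\delta_j)$, we obtain (23). □

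A first consequence is that the inner iterations are eventually never used.

**Theorem 2** *Suppose that Assumptions 4.1 and 5.1 to 5.3 hold. In both variants, only finitely many steps are rejected, and $w_k\to w^*$.*

**Proof.** Let $j,\dots,j+p+2\in\mathcal K$ belong to one run, with $j$ large. By (21), there is a constant $K$ such that we may apply Lemma 6 to the $p+1$ indices $j+1,\dots,j+p+1$ with the common value $\bar\nu=K\delta_j^{1+\beta}$. Again by (21), each numerator on the left of (23) is at least a constant multiple of $\delta_{j+p+2}$, and each ratio on the right is $O(\delta_j^{-\beta})$. Hence
$$\big(\delta_{j+p+2}/\delta_j^{1+\beta}\big)^{p+1}=O\big(j^{4(p+1)}\delta_j^{-\beta p}\big),$$
that is,
$$\delta_{j+p+2}=O\big(j^4\delta_j^{1+\beta/(p+1)}\big).$$
By (7), $\delta_{j+p+2}\le\theta^{p+2}\delta_j$ when $j$ is large. Together with the first estimate in (21), this gives
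$$\delta_k=O(\theta^{k-j}\delta_j)\tag{24}$$
for all large $j\le k$ in $\mathcal K$ that belong to one run.

Suppose that infinitely many steps are rejected. Choose a run $\{i,\dots,k\}\subseteq\mathcal K$ with $i$ large, so that step $k$ is rejected. Step 5 at iteration $i-1$ ensures $\epsilon_i=i\delta_i$. Consequently, $\epsilon_k=\theta^{k-j}j\delta_j$ for some $j$ in the run. The left-hand side of (6) is $O(\delta_k)$, which is $O(\epsilon_k/i)$ by (24). For large $i$, step $k$ is therefore accepted, a contradiction. Convergence follows from Lemma 3. □

### 5.3 Rate of convergence

By Theorem 2, the preceding estimates hold for all large $k$. The following lemma converts (23) into an order of convergence.

**Lemma 7** *Let $q\ge0$ be an integer and let $\gamma>0$. Suppose that $a_k\ge0$ for $k\ge i$, that $\liminf a_k/k>0$, and that*
$$a_{k+1}\ge\gamma\sum_{j=i}^{k-q}a_j-O(k\log k).$$
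*Then there is $\sigma>0$ such that $a_k\ge\sigma\,\tau(q,\gamma)^k$ for all large $k$.*

**Proof.** Put $b_k:=\sum_{j=i}^ka_j-k^{3/2}$. The sum grows at least quadratically, so $b_k>0$ for large $k$. Also, for large $k$,
$$b_{k+1}-b_k-\gamma b_{k-q}\ge\gamma(k-q)^{3/2}-O(k\log k)\ge0.$$
The number $\tau=\tau(q,\gamma)$ satisfies $\tau^{k+1}=\tau^k+\gamma\tau^{k-q}$. Choose $\sigma'>0$ so that $b_k\ge\sigma'\tau^k$ at $q+1$ consecutive large indices. By induction, the inequality holds at all later indices. Thus $a_{k+1}\ge\gamma\sigma'\tau^{k-q}-O(k\log k)$. □

We can now state the main result.

**Theorem 3** *Suppose that Assumptions 4.1 and 5.1 to 5.3 hold. Let $\tau=\tau(p+1,\beta/2)$ for the basic variant and $\tau=\tau(p,\beta)$ for the corrected variant. There is $\sigma>0$ such that*
$$\|F(w_k)\|+\|w_k-w^*\|\le\exp(-\sigma\tau^k)\quad\text{for all large }k.$$

**Proof.** By (7) and (8), $\|w_k-w^*\|=O((k\delta_k)^\beta)$, so it suffices to bound $\delta_k$. Fix a large index $i$.

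We use the following observation in both cases. If $a_j\ge0$ and $a_j\le a_{j+1}+O(1)$, then for every $\mathcal I\subseteq\{i,\dots,k\}$ with $|\mathcal I|\le p$,
$$\sum_{j\in\mathcal I}a_j\le\sum_{j=k-p+1}^ka_j+O(k).\tag{25}$$
To see this, match the elements of $\mathcal I$, in decreasing order, with $k,k-1,\dots$

*Corrected variant.* Define $\bar\delta_{i-1}:=\delta_{i-1}$ and $\bar\delta_{j+1}:=\max\{\delta_{j+1},\bar\delta_j^{1+\beta}\}$. Since $i$ is large, (7) and induction give $\bar\delta_j\le\theta^{j-1}\epsilon_0$. By (21), $\bar\delta_{j+1}=O(\bar\delta_j)$. By (10) and (19), there is $K\ge1$ with $\nu_j\le K\bar\delta_j^{1+\beta}$ for $j\ge i$.

Apply Lemma 6 with $\bar\nu_j=K\bar\delta_j^{1+\beta}$, noting that $\max\{\delta_{j+1},\bar\nu_j\}\ge\bar\delta_{j+1}$ and $\delta_j/\bar\nu_j\le\bar\delta_j^{-\beta}$. With $a_j:=\log(1/\bar\delta_j)$, inequalities (23) and (25) give
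$$\sum_{j=i}^k\big((1+\beta)a_j-a_{j+1}\big)\le\beta\sum_{j=k-p+1}^ka_j+O(k\log k).$$
The left-hand side equals $\beta\sum_{j=i}^ka_j+a_i-a_{k+1}$. Therefore
$$a_{k+1}\ge\beta\sum_{j=i}^{k-p}a_j-O(k\log k).$$
Lemma 7 applies with $(q,\gamma)=(p,\beta)$, and $\delta_k\le\bar\delta_k$.

*Basic variant.* By (21), we may take $\bar\nu_j=K\delta_{j-1}^{1+\beta}$, and then $\delta_j/\bar\nu_j=O(\delta_{j-1}^{-\beta})$. With $a_j:=\log(1/\delta_j)$, inequality (23) and the observation (25), shifted by one index, give
$$\sum_{j=i}^k\big((1+\beta)a_{j-1}-a_{j+1}\big)\le\beta\sum_{j=k-p}^{k-1}a_j+O(k\log k).$$
The left-hand side is at least $\beta\sum_{j=i}^{k-1}a_j-a_k-a_{k+1}$, and $a_k\le a_{k+1}+O(1)$. Therefore
$$2a_{k+1}\ge\beta\sum_{j=i}^{k-p-1}a_j-O(k\log k).$$
By (7), Lemma 7 applies with $(q,\gamma)=(p+1,\beta/2)$. □

An R-order above one allows occasional steps that make no progress. The next result rules these out for the corrected variant.

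**Theorem 4** *Under the assumptions of Theorem 3, the basic variant satisfies $\operatorname{dist}(w_{k+2},\mathcal S)=o(\operatorname{dist}(w_k,\mathcal S))$, and the corrected variant satisfies*
$$\operatorname{dist}(w_{k+1},\mathcal S)=o(\operatorname{dist}(w_k,\mathcal S)).$$

**Proof.** By (10), we may work with $\delta_k$. We first show that both variants satisfy
$$\|s_{k+1}\|_{A_k^{-1}}=o(\delta_k).\tag{26}$$
By Theorem 2 and Part 2 of Lemma 2, each ordered eigenvalue of $A_k$ is eventually nondecreasing in $k$. Let $q$ of them tend to infinity. The others are bounded. Let $R_k$ be the orthogonal projector onto the span of the $q$ leading eigenvectors.

Suppose that $\|s_{k+1}\|_{A_k^{-1}}\ge\varepsilon\delta_k$ along a subsequence, with $\varepsilon>0$. Then $\|s_{k+1}\|=\Theta(\delta_k)$ along it. Since $\eta_{k+1}=O(k^3\delta_k^{1+\beta})=o(\delta_k)$, we have $\|z_{k+1}\|\to\infty$. For the unit vectors $v_k:=s_{k+1}/\|s_{k+1}\|$, the left-hand side of
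$$\|v_k\|_{A_k^{-1}}^2\le o(1)+\|(I-R_k)v_k\|^2$$
is bounded away from zero. Hence so is $\|(I-R_k)v_k\|$. It follows that $q<n$ and that $\lambda_{q+1}(R_k+v_kv_k^T)$ is bounded away from zero. By (11),
$$A_{k+2}+2B^2I\succeq A_k+z_{k+1}z_{k+1}^T\succeq\omega_k(R_k+v_kv_k^T)$$
for some $\omega_k\to\infty$ along the subsequence. Thus $\lambda_{q+1}(A_{k+2})$ is unbounded, contrary to the definition of $q$. This proves (26).

From (11) and $A_{k+1}\succeq I$, we get $(1+B^2)A_{k+1}\succeq A_k$. Then (21), (22) and (26) yield $\delta_{k+2}=o(\delta_k)$.

Now consider the corrected variant. By (16) and (21), $s_{k+1}=O(\delta_k)$ and $Qs_{k+1}=o(\delta_k)$. Using (17) at $k+1$, then (18) at $k$, then the symmetry of $H_k-M_k$, we find
$$s_{k+1}^TH_{k+1}s_{k+1}=-s_{k+1}^TP\nabla_xL(w_{k+1})+o(\delta_k^2)=s_k^T(H_k-M_k)s_{k+1}+o(\delta_k^2).$$
By (14) and (26), the right-hand side is $o(\delta_k^2)$. Corollary 1 gives $s_{k+1}=o(\delta_k)$, and (17) gives $P\nabla_xL(w_{k+1})=o(\delta_k)$. Finally, $Q\nabla_xL(w_{k+1})$ and $c_{k+1}$ are $O(\delta_k^{1+\beta})$ by (18) and (16). Hence $\delta_{k+1}=o(\delta_k)$. □

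When there are no constraints, the corrections have no effect and the two variants coincide. We then obtain the order of Wolfe's method with no hypothesis on the position of the iterates.

**Corollary 2** *Suppose that $m=0$, $\beta=1$, and Assumptions 4.1 and 5.1 to 5.3 hold. Then $x_k\to x^*$ Q-superlinearly, and the R-order is at least the positive root of $t^{n+1}=t^n+1$.*

## 6 A limit on the order of first-order methods

A *deterministic first-order method* produces evaluation points $x_k$ and estimates $\hat x_k$, $k\ge1$. Both are determined by the values of $f$ and $g$ at $x_1,\dots,x_{k-1}$. The method may use unlimited memory and computation, and it may know $c$ completely.

**Theorem 5** *Let $2\le p\le n$ and $m\ge n-p$. For every deterministic first-order method, there is an instance of (1) with linear constraints and the following properties.*

1. *Assumption 5.1 holds, the solution $x^*$ is unique and satisfies the second-order sufficient condition, and $\dim\operatorname{Null}(J(x^*))=p$.*
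2. *For some constant $C$ and all $k\ge1$,*
$$\|\hat x_k-x^*\|\ge\exp\big(-C\,\tau(p-1,1)^k\big).$$

**Proof.** Let $c(x)$ consist of the last $n-p$ coordinates of $x$, padded with zeros, and let $f$ depend only on the first $p$ coordinates. It then suffices to work in $\mathbb R^p$ without constraints.

*Setup.* Fix a smooth function $\chi$ that equals one near the origin and is supported in the open unit ball. For a small $\gamma\in(0,1/9]$, define
$$d_j:=1\quad(j\le0),\qquad d_{k+1}:=\gamma2^{-k}d_kd_{k-p+1}\quad(k\ge0),$$
so that $d_{k+1}\le d_k/9$ for $k\ge0$. Let $f_0(x):=\frac12\|x-x_1\|^2$. For $j\le0$, let $x_j$ be one fixed point at distance one from $x_1$. Denote by $\Phi_k$ the affine hull of the $p-1$ points $x_k,\dots,x_{k-p+2}$.

We construct smooth functions $f_k$ with $\|\nabla^2f_k-I\|\le1/4$. Their minimizers $x_k^*$ will satisfy, for $k\ge1$,
$$\operatorname{dist}(x_k^*,\Phi_k)\ge d_k,\qquad\|x_k^*-\hat x_k\|\ge d_k,\qquad\|x_k^*-x_{k-1}^*\|\le4d_k.\tag{27}$$
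The first inequality also holds for $k=0$. The third implies $\|x_k^*-x_j^*\|\le d_j/2$ for $0\le j\le k$. Since $x_j\in\Phi_j$, it follows that
$$\|x_k^*-x_j\|\ge d_j/2\qquad(j\le k).\tag{28}$$

*A perturbation that the method has not seen.* Given $f_k$, run the method on $f_k$ to obtain $x_{k+1}$ and $\hat x_{k+1}$. Let $u$ be a unit normal to a hyperplane containing the $p$ points $x_{k+1},\dots,x_{k-p+2}$. This hyperplane contains both $\Phi_k$ and $\Phi_{k+1}$. Let $\mathcal N$ be the orthogonal complement of the direction space of $\Phi_k$, so that $u\in\mathcal N$.

Put $r:=d_{k-p+1}/2$. Let $b\in\mathcal N$ be $x_k^*$ minus its projection onto $\Phi_k$, shortened to length $r$ if it is longer. Then $d_k/2\le\|b\|\le r$. A scaled reflection of $\mathcal N$, extended by zero, provides a symmetric matrix $E$ with range in $\mathcal N$ such that
$$Eb=3d_{k+1}u,\qquad\|E\|=3d_{k+1}/\|b\|\le12\gamma2^{-k}r.$$
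Define
$$\varphi(x):=\tfrac12\,\chi\!\left(\frac{x-x_k^*}{r}\right)(x-x_k^*+b)^TE(x-x_k^*+b).$$
On the support of $\varphi$, we have $\|x-x_k^*+b\|\le2r$. For $0\le h\le3$, its derivative of order $h$ is therefore $O(\|E\|r^{2-h})=O(\gamma2^{-k})$, with constants depending only on $\chi$. We fix $\gamma$ so small that these bounds sum over $k$ to at most $1/4$.

Both $\varphi$ and $\nabla\varphi$ vanish at $x_1,\dots,x_k$. For $j\le k-p+1$, the point $x_j$ lies outside the support by (28). The remaining points lie in $\Phi_k$. If $b$ was shortened, $\Phi_k$ misses the support. Otherwise, $E(x-x_k^*+b)=0$ on $\Phi_k$.

*Choice of the next function.* We have $\nabla\varphi(x_k^*)=3d_{k+1}u$. For $\varsigma\in\{-1,0,1\}$, the minimizer of $f_k+\varsigma\varphi$ is therefore
$$x_k^*-3\varsigma d_{k+1}\bar M_\varsigma^{-1}u,$$
where $\bar M_\varsigma$ is an average of Hessians, with eigenvalues in $[3/4,5/4]$. These three points are within $4d_{k+1}$ of $x_k^*$, and their components along $u$ differ pairwise by more than $2d_{k+1}$. At least one of the three components is thus at distance $d_{k+1}$ or more from both $u^Tx_{k+1}$ and $u^T\hat x_{k+1}$. Choosing $f_{k+1}:=f_k+\varsigma\varphi$ accordingly gives (27) at $k+1$.

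*Passage to the limit.* The perturbations are summable, together with their derivatives up to order three. Hence $f_k$ converges to a function $f\in C^3$ with bounded third derivative and $\|\nabla^2f-I\|\le1/4$. Its minimizer is $x^*=\lim x_k^*$. Since $f$ and $f_k$ have the same values and gradients at $x_1,\dots,x_k$, the method generates the constructed sequences when applied to $f$. By (27), $\|\hat x_k-x^*\|\ge d_k/2$.

Finally, the numbers $\alpha_k:=\log(1/d_k)+\log(1/\gamma)+(k+p)\log2$ satisfy $\alpha_{k+1}=\alpha_k+\alpha_{k-p+1}$ for $k\ge0$. By induction, $\alpha_k=O(\tau(p-1,1)^k)$, which completes the proof. □

In particular, no deterministic update that uses one gradient per iteration can guarantee the rate $1+\beta$ of [1, Theorem 7] with $\beta>0$ independent of $p$.

## 7 Implementation

**The Hessian approximation.** Let the columns of $U$ be an orthonormal basis of the range of $[S\ \ T]$, so that $U$ has at most $2\ell$ columns. Let $\tilde H$ solve (4) with $U^TS$ and $U^TT$ in place of $S$ and $T$. Then
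$$H=I+U(\tilde H-I)U^T,\qquad H^{-1}=I+U(\tilde H^{-1}-I)U^T.$$
Forming this representation and performing (5) require $O(n\ell^2)$ operations and a few symmetric eigenvalue decompositions of order at most $2\ell$. Storage is $O(n\ell)$, and so is the cost of a product with $H^{-1}$.

**Linear systems.** The substitution $\xi=\bar\xi+b/\delta$ makes the second block of the right-hand side of (3) vanish without changing the residuals. The result is the least-squares form used in [1, Section 4.1.2], to which LSMR [7] applies. Only products with $H^{-1}$, $J$ and $J^T$ are needed. The Jacobian is never factorized, and neither its rank nor its nullspace is computed.

**Memory size.** Any upper bound on $p$ is an admissible value of $\ell$. Overestimating $p$ increases the cost but does not lower the order in Theorem 3.

## 8 Discussion

Under the second-order sufficient condition and with $\ell\ge p$, Theorems 2 to 4 dispense with four hypotheses of the local analysis in [1]. These are convergence of the whole sequence, boundedness of $H_k$, uniform positive definiteness of $H_k$ on the nullspace, and condition (2). The explicit order we obtain is an R-order, and Theorem 4 does not claim a Q-order above one. For $p\ge2$, Theorems 3 and 5 place the best order that first derivatives can guarantee between $\tau(p,1)$ and $\tau(p-1,1)$. We have not determined its exact value.

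The method has limited memory in a useful sense when the number of degrees of freedom is small compared with $n$. If $\ell<p$, Theorem 1 still holds, but we prove no superlinear rate. As in [1], the success of the inner iterations is assumed. The guaranteed order depends only on $p$ and $\beta$, but the constants and the start of the asymptotic regime depend on the problem.

The analysis is in exact arithmetic, and we report no numerical experiments. The scaled pairs can become very large, so a floating-point implementation of (4) and (5) will need care.
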